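# Federated Multi-armed Bandits on Thin Networks: The Bit-Level Price of Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

In a heterogeneous federated bandit, $N$ agents on a graph look for the arm, among $K$, whose local means have the largest average. When the reward gaps are constant, these averages are needed only to constant precision. We ask whether a constant number of bits per agent and arm then suffices on every network, and show that it does not. On a ring, for every fixed gap $\Delta\in(0,1)$, even sublinear regret costs $\Omega(KN\log N)$ expected bits. On a square grid, $O(KN)$ bits give order-optimal regret. A strip behaves like the grid exactly when its width is $\Omega(\log N)$. At a finite horizon $T$, with $K\le\sqrt{\log T}$, the cost on the ring is $\Theta(KN\log\min\{N,\log T\})$. For polylogarithmically small gaps, a spanning-tree invariant determines the cost on every tree, and on every graph up to a factor doubly logarithmic in the diameter. The lower bounds allow unlimited interaction and shared randomness.

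## 1 Introduction

In the federated multi-armed bandit (FMAB) problem, each agent observes its own rewards but is judged by the average reward over all agents [Shi and Shen, 2021, Zhu et al., 2021]. No agent can find the best arm alone.

Zhang et al. [2025] measure the resulting communication in bits. Their algorithm EpoInc-SE sends differences of quantized estimates, with $O(1)$ bits per message. Their Appendix D.3 shows that this constant contains the logarithm of the inverse spectral gap. On rings, which they use for experiments, it is of order $\log N$. Their Remark 2 leaves communication lower bounds open. This raises a question:

> *When the gaps are constant, can the number of bits per agent and arm be bounded independently of the network? If not, which networks are expensive?*

One might expect such a bound to exist. Across any single cut, each side can describe its average well enough in $O(1)$ bits per arm. We show that on a long, thin network these short descriptions cannot be used at all cuts at once.

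**Table 1:** Bit-level results for fixed small gaps, as $T\to\infty$. The invariant $\Phi$ is defined in (1).

| Result | Network | Individual regret | Expected bits |
|---|---|---|---|
| EpoInc-SE, as stated by Zhang et al. [2025] | any | $O(KN^{-1}\log T)$ | $O(K\sqrt{N\log T})$, with a graph-dependent constant |
| Tree-SE (Theorems 1, 2) | any | $O(KN^{-1}\log T)$ | $O(K\Phi)$ |
| Optimal cost (Theorem 3) | ring | $o(T)$ | $\Theta(KN\log N)$ |
| Optimal cost (Theorem 4) | $\ell\times w$ grid, $w\le\ell$ | $o(T)$ | $\Theta(K(N+\ell\log\ell))$ |

**Related Works.** Wang et al. [2020] prove an $\Omega(N)$ communication bound for homogeneous bandits. Salgia and Zhao [2023] count bits for linear bandits with a server, and Karpov and Zhang [2024] bound rounds for heterogeneous best-arm identification. These bounds do not depend on a graph.

The closest results concern computing sums.

- Yang et al. [2017] find a rate involving logarithms of subtree sizes for Gaussian sums on trees, in the limit of small distortion.
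- Braverman et al. [2020] prove a logarithmic streaming bound for the majority of $n$ fair coins, where the relevant gap is $n^{-1/2}$.
- Aden-Ali et al. [2022], following Nelson and Yu [2022], prove an expected-memory bound of $\Omega(\log\log(1/\delta))$ per approximate counter at failure probability $\delta$. Their multi-scale argument needs relative error $O(1/\log\log(1/\delta))$.
- Wang [2024], following Ajtai et al. [2022], handles additive error $n/3$, for the worst-case memory of deterministic one-pass algorithms.

We borrow the use of many scales from Aden-Ali et al. From Ajtai et al. and Wang we take the idea of labelling a state by the most extreme count consistent with it. Wang notes that his labelling argument depends on worst-case behaviour. Our problem needs a bound that holds at a constant gap, in expectation, and under interaction. To our knowledge, no earlier bound does so.

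**Contribution.**

(1) *An entropy inequality.* For a suitable random sequence, any running total that overestimates every term, with moderate total excess, has logarithmic entropy on average. The bound adds up over arms.

(2) *Tight bounds on rings.* We determine the order of the cost for every fixed gap below one, including its dependence on the horizon.

(3) *Other networks.* We determine the order of the cost on grids and trees, and locate it within $O(\log\log D)$ on every graph of diameter $D$.

Section 2 gives the model, Section 3 the algorithm, Section 4 the results and Section 5 examples. Complete proofs are in the appendices.

## 2 Problem Formulation

Logarithms and entropies are in base 2.

**Communication Model.** The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the vertices of a connected undirected graph $\mathcal G$ of diameter $D$. They know $\mathcal G$ and $T$, and may use shared and private randomness. A message of any length crosses one link in one time slot. For $S\subseteq\mathcal N$, let $\partial S$ be the set of links leaving $S$.

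**System Model.** There are $K\ge2$ arms. In slot $t$, agent $j$ pulls an arm $A_j(t)$. Pulling arm $i$ gives it an independent reward in $[0,1]$ from a fixed distribution with mean $\mu_{i,j}$. The global mean is $\mu_i=\frac1N\sum_j\mu_{i,j}$, and the gap is $\Delta_i=\max_k\mu_k-\mu_i$.

**Individual and group regret.** The individual regret is $R_j(T)=\sum_{t\le T}\Delta_{A_j(t)}$. The group regret is $\sum_jR_j(T)$.

**Communication cost.** Let $\Pi_e$ be the record of link $e$: its messages, with their directions and times. The link is charged the length of $\Pi_e$ in a prefix-free code chosen by the algorithm. The code may depend on $e$, $T$ and the shared randomness. The cost $C(T)$ is the sum over all links.

Thus a message whose slot and length are determined by the link's earlier traffic pays only for its own bits. An unscheduled message also pays for a time stamp. Some such rule is needed, since otherwise one pulse, delayed by each agent in proportion to its estimate, would carry a whole sum.

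Let $\mathsf B(\mathcal G,K,\Delta)$ be the infimum of
$$\sup_{\text{instances}}\ \limsup_{T\to\infty}\mathbb E[C(T)]$$
over algorithms whose expected regret is $o(T)$ on every instance. The supremum is over instances in which all arms but one have gap at least $\Delta$.

**Network invariant.** In a rooted spanning tree $\mathcal T$, let the height $h_v$ be the number of vertices on a longest downward path from $v$. Define
$$\Phi=\Phi(\mathcal G)=\min_{\mathcal T}\sum_{v\in\mathcal N}\log(2h_v).\tag{1}$$
Then $N\le\Phi\le N\log(2N)$.

## 3 Tree-SE: A Topology-Aware Algorithm Design

### 3.1 Key Ideas and Algorithm Structure

The algorithm serves to match the lower bounds, and its ingredients are known. They are successive elimination [Even-Dar et al., 2006], geometrically increasing precision [Salgia and Zhao, 2023], client sampling [Shi and Shen, 2021], and local checks that trigger a global update [Sharfman et al., 2007].

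Adding $b$-digit numbers exactly along the best tree costs $O(Nb+\Phi)$ bits. To avoid paying $\Phi$ in every epoch, agents report more digits than are currently needed. They report again only when a reported value becomes inaccurate.

### 3.2 The Epoch-based Exploration

Fix a tree attaining (1), with depth $D_{\mathcal T}<N$ and subtree sizes $N_v$. Order the agents using shared randomness, uniformly at random. Put $L=\ln(2KNT)$. The *reporters* $\mathcal P_r$ of epoch $r$ are the first $\min\{N,\lceil4^rL\rceil\}$ agents. Set
$$\tau_r=\Big\lceil \frac{4^rL}N\Big\rceil,\qquad \phi_r=\frac1N\sum_v\log\big(2\min\{N_v,|\mathcal P_r|\}\big),\qquad b_r=2r+\lceil\phi_r\rceil .$$

**Algorithm 1: Tree-SE.** All arms start active. For $r=1,2,\dots$, while at least two arms are active:

1. Every agent pulls each active arm until it has $\tau_r$ exploration samples of it.
2. An active arm is *flagged* if some reporter has no stored value for it, or has one more than $2^{-r}$ from its empirical mean. The flags are computed with one bit per arm up each tree link and one bit down.
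3. For each flagged arm, every reporter stores its empirical mean rounded down to a multiple of $2^{-b_r}$. Exact subtree sums of these values go to the root in fixed-length fields. We call this a *refresh*.
4. The root estimates each active arm by the average of its stored values. It eliminates arms more than $6\cdot2^{-r}$ below the best estimate, and sends one bit per arm down the tree.

Steps 2–4 take $4D_{\mathcal T}$ slots, during which agents pull an arm that was active at the start of the epoch. Once one arm remains, everyone pulls it. The earlier traffic on a link determines its schedule, so no time stamps are needed.

## 4 Analysis

The lower bounds use one random sequence. Fix $\beta\in(0,1)$ and put
$$p=\frac{1-\beta}2,\qquad n=4^m,\qquad\delta=\frac{2}{p^2\sqrt m},$$
where $m$ is large enough that $\delta\le p^2/8$.

Divide $\{1,\dots,n\}$ into consecutive blocks of length $2^m$, each with value $p$. Halve the blocks repeatedly. A block with value $z$ gives its two halves the values
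$$z+\xi\delta z(1-z)\quad\text{and}\quad z-\xi\delta z(1-z),$$
where $\xi$ is a fresh fair sign. The final values $x_1,\dots,x_n$ form a *cascade*. They lie in a fixed set of at most $2^m$ numbers in $[0,1]$, and their sum is always $pn$.

**Lemma 1.** *For every $\beta\in(0,1)$ there are $c_\beta>0$ and $m_\beta$ with the following property. Let $m\ge m_\beta$ and $d\ge1$, and let $x^1,\dots,x^d$ be independent cascades. Let $V(0),\dots,V(n)\in\mathbb R^d$ be arbitrary functions of them whose increments $v^i_t=V^i(t)-V^i(t-1)$ satisfy*
$$v^i_t\ge x^i_t\ \text{ for all } i,t,\qquad \frac1{dn}\sum_{i,t}\mathbb E[v^i_t-x^i_t]\le\beta .$$
*Then $\sum_{t=0}^nH(V(t))\ge c_\beta\,dn\log n$.*

**Proof Sketch of Lemma 1.** The cascade is nearly $\{0,1\}$-valued, so a sequence that dominates it and has mean below one must correlate with it. Each scale carries little variance, so the correlation occupies $\Omega(m)$ scales. At each such scale, a fine quantization of $V$ reveals many of the signs, while a coarser one is nearly predictable. The digits between the two precisions therefore carry $\Omega(d)$ bits. Each digit serves only boundedly many scales. See Appendix C.1.

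### 4.1 Upper Bound

**Theorem 1 (Upper regret bound).** *Under Tree-SE, every agent $j$ satisfies*
$$\mathbb E[R_j(T)]=O\Big(\min\Big\{\sum_{i:\Delta_i>0}\frac{L}{N\Delta_i},\ \sqrt{\frac{KTL}{N}}\Big\}+K+D_{\mathcal T}\Big).$$
*The group regret is at most $N$ times this bound.*

**Theorem 2 (Upper communication cost).** *Suppose the optimal arm is unique, and put $\lambda_i=\log(2/\Delta_i)$. Tree-SE satisfies:*

*(i)* $\displaystyle\limsup_{T\to\infty}\mathbb E[C(T)]=O\Big(\sum_{i:\Delta_i>0}(N\lambda_i+\Phi)\Big)$;

*(ii) for every $T$,* $\displaystyle\ \mathbb E[C(T)]=O\Big(\sum_{i:\Delta_i>0}N\lambda_i\big(\lambda_i+\min\{\Phi/N,\log L\}\big)\Big)$.

**Proof Sketch of Theorems 1 and 2.** Arm $i$ survives $O(\lambda_i)$ epochs. For large $T$, the number of digits at least doubles between refreshes, so the last refresh dominates the cost. See Appendix C.2.

### 4.2 Lower communication bound

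**Theorem 3 (Rings).** *For every $\Delta\in(0,1)$ there are $c>0$ and $M_0$, depending only on $\Delta$, such that the following hold on the ring of $N$ agents.*

*(i) If $N\ge M_0$, then $\mathsf B(\mathcal G,K,\Delta)\ge cKN\log N$.*

*(ii) Suppose $M=\min\{N,(\log T)/K\}\ge M_0$. If an algorithm has $\mathbb E[R_1(T)]\le T^{3/4}$ on every instance, then*
$$\mathbb E[C(T)]\ge cKN\log M$$
*on some Bernoulli instance in which $K-1$ arms have gap exactly $\Delta$.*

**Remark 1.** Part (i) matches Theorem 2(i). For $K\le\sqrt{\log T}$ and $N\le\sqrt T$, part (ii) matches Theorem 2(ii), and the optimal cost is
$$\Theta_\Delta\big(KN\log\min\{N,\log T\}\big).$$
The cost per agent is bounded when either $N$ or $T$ is fixed, and unbounded when both grow. This is so even if the agents know that the gap is $0.99$.

**Theorem 4 (Other networks).** *Let $\Delta\le2^{-7}$. All constants below are absolute.*

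*(i) On the $\ell\times w$ grid with $w\le\ell$,*
$$\mathsf B=\Theta\big(K[N\log(1/\Delta)+\ell\log\ell]\big).$$

*(ii) On every tree, if also $\Delta\le1/\log^2(2D)$,*
$$\mathsf B=\Theta\big(K[N\log(1/\Delta)+\Phi]\big).$$

*(iii) On every connected graph, under the condition in (ii),*
$$\Omega\Big(K\Big[N\log\frac1\Delta+\frac{\Phi}{\log\log(4D)}\Big]\Big)\le\mathsf B\le O\Big(K\Big[N\log\frac1\Delta+\Phi\Big]\Big).$$

The term $N\log(1/\Delta)$ is a routine precision cost. The content of the theorem is the second term.

**Proof Sketch of Theorems 3 and 4.** Place cascades along nested sets of agents. For each set, consider the largest total of local means that it could have without changing the traffic across its boundary. Along the nested sets, these totals overestimate every increment. Low regret limits their excess, so Lemma 1 applies. See Appendices C.3–C.5.

## 5 Examples

**Strips.** At a fixed gap $\Delta\le2^{-7}$, the $\ell\times w$ grid costs $\Theta(1+(\log N)/w)$ bits per agent and arm. Constant cost is possible exactly when $w=\Omega(\log N)$.

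**Equal diameters, different costs.** Compare the square grid with the tree formed by joining about $\sqrt N$ paths of length $\sqrt N$ at one end. Both have diameter $\Theta(\sqrt N)$. At $\Delta=1/\log^2N$, the grid costs $\Theta(KN\log\log N)$ bits and the tree costs $\Theta(KN\log N)$.

## 6 Conclusion

The network changes the order of the bit cost of federated bandits even when the gaps are constant. On a ring, constant precision already costs the same order of bits as adding one-bit inputs exactly. It remains open whether the factor $\log\log D$ in Theorem 4(iii) can be removed.

## A Appendix / Facts about graphs

**Lemma 2.** *In every rooted tree, $\sum_v\log(2N_v)\le2\sum_v\log(2h_v)$.*

*Proof.* Vertices of equal height have disjoint subtrees, so $\sum_vN_v/h_v^2\le N\sum_hh^{-2}\le2N$. Jensen's inequality gives $\sum_v\log(N_v/h_v^2)\le N$. ∎

Put $r_k=2^{2^k}$.

**Lemma 3.** *Let $U_1=\mathcal N,U_2,\dots,U_{k^*}=\{o\}$ be connected sets containing a vertex $o$. Suppose that, for each $k$, every vertex is within distance $2r_k$ of $U_k$. Then $\Phi=O(\sum_{k<k^*}2^k|U_k|)$.*

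*Proof.* For each $k<k^*$, take a walk with at most $2|U_k|$ positions that visits all of $U_k$ and ends at $o$. Cut it into pieces of $r_{k+1}$ positions, the last possibly shorter. Extend every piece but the last by a shortest path to $U_{k+1}$. All pieces now end in $U_{k+1}$. Each has at most $3r_{k+1}$ positions, and together they have at most $6|U_k|$.

Give the $u$-th position of each piece the label $4r_k+u\in(4r_k,4r_{k+1}]$. Give $o$ the extra label $4r_{k^*}+1$. The *rank* of a vertex is its largest label.

For $v\ne o$, the largest label is not at the end of a piece, because vertices of $U_{k+1}$ receive larger labels at the next stage. So $v$ has a neighbour of larger rank, which we make its parent. This gives a spanning tree with $h_v\le\operatorname{rank}(v)$. Summing the logarithms of all labels proves the claim. ∎

The next lemma uses moat growing, as in Goemans and Williamson [1995]. Summing communication bounds over cuts is also standard; see Chattopadhyay and Rudra [2015].

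**Lemma 4.** *Let $k\ge2$ and $n=r_k/16$. Let $P$ consist of at least two vertices at pairwise distances greater than $2r_k$. Then there are a connected set $U\supseteq P$ and $J\ge|U|/(9n)$ chains $S_0\subsetneq\dots\subsetneq S_n$ such that:*

*(a) the cuts $\partial S_t$ of all the chains are pairwise disjoint;*

*(b) for any two chains, either their largest sets are disjoint, or the largest set of one lies in the smallest set of the other.*

*Proof.* Let $c_t$ be the number of components of the subgraph induced on the vertices within distance $t$ of $P$. Let $t^*$ be the first $t$ with $c_t=1$, and put $W=\sum_{t<t^*}c_t$. For $t<r_k$ we have $c_t=|P|$, so $W\ge r_k|P|$.

Let $\kappa_u$ count the components of the graph on $P$ that joins pairs at distance at most $u$. Along a path in a level-$t$ component, the nearest points of $P$ to consecutive vertices are within $2t+1$ of each other. Hence $\kappa_{2t+2}\le\kappa_{2t+1}\le c_t$. By Kruskal's algorithm, a minimum spanning tree of $P$ has length
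$$\sum_{u\ge0}(\kappa_u-1)\le|P|-1+2W\le 3W-1 .$$
Its shortest paths give a connected $U\supseteq P$ with $|U|\le3W$.

The components at levels below $t^*$ form a forest under inclusion, with $W$ nodes and $|P|$ leaves. Each component is strictly smaller than its parent, which contains all its neighbours. A link leaving a level-$t$ component joins distance $t$ to distance $t+1$, so the cuts of different nodes are disjoint.

Partition the forest into at most $2|P|$ upward paths. Each starts at a leaf or a branching node and continues through nodes with one child. Cut these paths into chains of $n+1$ nodes. At most $2|P|n\le W/8$ nodes are left over, so $Jn\ge W/3\ge|U|/9$. Only the lowest node of a chain can have several children, which gives (b). ∎

## B Appendix / Preliminaries of the problem

**Lemma 5** [Hoeffding, 1963, Cover and Thomas, 2006].

*(a) The average of $k$ values in $[0,1]$, independent or sampled without replacement, deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2k\epsilon^2}$.*

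*(b) The expected length of a prefix-free code is at least the entropy.*

*(c) If $\xi_1,\xi_2,\dots$ are independent given $\mathcal F$, then $\sum_aI(\xi_a;Y\mid\mathcal F)\le H(Y\mid\mathcal F)$.*

*(d) (Pinsker.) If $y$ is a function of $\xi$ and $\mathcal F$ with $|y|\le a$ and $\mathbb E[y\mid\mathcal F]=0$, then $\mathbb E\big[\mathbb E[y\mid Y,\mathcal F]^2\big]\le2a^2I(\xi;Y\mid\mathcal F)$.*

*(e) (Fano.) If $\xi$ is uniform on $Q$ values and is guessed from $Y$ with error probability $\epsilon$, then $I(\xi;Y)\ge(1-\epsilon)\log Q-1$.*

*(f) (Gibbs.) For $\lambda>0$, an integer random variable $\Xi$ satisfies $H(\Xi)\le\kappa(\lambda)+\lambda\,\mathbb E\sqrt{|\Xi|}$. Here $\kappa(\lambda)=\log\sum_{z\in\mathbb Z}2^{-\lambda\sqrt{|z|}}$, which tends to $0$ as $\lambda\to\infty$.*

## C Appendix / Full proofs

### C.1 Proof of Lemma 1

The constants $c_1,C_1,\dots$ are positive and depend only on $\beta$. Recall that $\delta^2$ is a constant multiple of $1/m$. Put $\bar H=\frac1{dn}\sum_tH(V(t))$. We must show $\bar H=\Omega(m)$, so we may assume $\bar H\le m$.

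Extend $x^i$ and $v^i$ with period $n$. We suppress $i$ where possible and write
$$\langle f\rangle=\frac1{dn}\sum_{i=1}^d\sum_{t=0}^{n-1}\mathbb Ef^i(t),\qquad\|f\|^2=\langle f^2\rangle .$$
Let $\bar x_s(t)$ and $\bar v_s(t)$ be the averages over positions $t+1,\dots,t+s$. Then $\langle\bar v_s\rangle\le p+\beta=1-p$.

Let $\varphi(z)=\min\{z,1\}$. For each *scale* $s\in\{1,2,4,\dots,2^{m-1}\}$, define
$$y_s(t)=\frac{\bar x_s(t+s)-\bar x_s(t)}2,\qquad f_s(t)=\frac{\bar v_s(t+s)-\bar v_s(t)}2,$$
$$g_s(t)=\frac{\varphi(\bar v_s(t+s))-\varphi(\bar v_s(t))}2 .$$

**Step 1: Bound the cascade.** The values $z_0,\dots,z_m$ of the blocks containing a fixed position form a martingale. The numbers $a_k=\mathbb E[z_k(1-z_k)]$ satisfy $a_{k+1}\le a_k-\delta^2a_k^2$. Hence $m\delta^2a_m^2\le1/4$, that is, $a_m\le p^2/4$. So
$$\mathbb Ex_t^2\ge p-p^2/4.\tag2$$

Let $X(t)=\sum_{u=1}^t(x_u-p)$. Write $X=\sum_{s'}X_{s'}$, where $X_{s'}$ comes from the splits into halves of length $s'$. The function $X_{s'}$ is $\delta$-Lipschitz, bounded by $\delta s'$, and affine between consecutive multiples of $s'$. In particular $|X|\le\delta2^m$, so
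$$\bar x_{2^m}\le p+2\delta.\tag3$$

We have $y_s(t)=[X(t+2s)-2X(t+s)+X(t)]/(2s)$. The scales $s'<s$ contribute at most $2\delta$ in total. A scale $s'\ge s$ contributes at most $\delta$, and contributes nothing unless the open interval $(t,t+2s)$ contains a multiple of $s'$.

Let $\nu_s(t)$ count the powers of two in $[s,n]$ with a multiple in this interval. Then $|y_s|\le(2+\nu_s)\delta$. The fraction of $t$ with $\nu_s(t)>k$ is at most $2^{1-k}$. Therefore
$$\|y_s\|\le C_1\delta,\qquad\|y_s\mathbb 1\{\nu_s>k\}\|\le\epsilon_k\delta,\tag4$$
where $\epsilon_k$ is an absolute sequence tending to $0$.

**Step 2: Find many good scales.** We use shift invariance of $\langle\cdot\rangle$ and the identity
$$\frac{ab+a'b'}2=\frac{a+a'}2\cdot\frac{b+b'}2+\frac{a'-a}2\cdot\frac{b'-b}2 .$$
Since $\varphi$ is concave and $\bar x_{2s}\ge0$, they give
$$\langle\varphi(\bar v_s)\bar x_s\rangle\le\langle\varphi(\bar v_{2s})\bar x_{2s}\rangle+\langle g_sy_s\rangle .$$
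Sum over scales. Using $\varphi(v_t)\ge x_t$, (2) and (3),
$$\sum_s\langle g_sy_s\rangle\ge p-\frac{p^2}4-(1-p)(p+2\delta)\ge\frac{p^2}2.\tag5$$

The function $\psi=1-\varphi$ is convex and takes values in $[0,1]$ on $[0,\infty)$. The same identity gives $\langle\psi(\bar v_s)^2\rangle\ge\langle\psi(\bar v_{2s})^2\rangle+\|g_s\|^2$. Hence $\sum_s\|g_s\|^2\le1$.

Next put $e_s=\langle\sqrt{1+\bar v_{2s}}\rangle-\langle\sqrt{1+\bar v_s}\rangle$, so that $\sum_se_s\le1$. For $|f|\le z$, the binomial series gives
$$\sqrt z-\tfrac12\big(\sqrt{z+f}+\sqrt{z-f}\big)\ge \frac{f^2}{8z^{3/2}} .$$
With $z=1+\bar v_{2s}$, this yields $e_s\ge\langle f_s^2/(8z^{3/2})\rangle\ge0$. By Hölder's inequality,
$$\langle|f_s|^{1/2}\rangle\le(8e_s)^{1/4}\langle z^{1/2}\rangle^{3/4}\le3e_s^{1/4}.$$

By (5), the scales with $\langle g_sy_s\rangle\ge p^2/(4m)$ contribute at least $p^2/4$ to the sum. If there are $a$ of them, they contribute at most $C_1\delta\sqrt a$, by (4) and Cauchy–Schwarz. So $a\ge2c_1m$ for some $c_1$. At most $c_1m$ scales have $\|g_s\|^2+e_s>2/(c_1m)$. Thus at least $c_1m$ scales are *good*, meaning that
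$$\langle g_sy_s\rangle\ge c_2\delta^2,\qquad\|g_s\|\le C_2\delta,\qquad\langle|f_s/\delta|^{1/2}\rangle\le C_2.\tag6$$

**Step 3: Quantize at two precisions.** Let $b$ be a large integer, chosen below in terms of $\beta$. Let $\zeta$ be uniform on $[0,\delta2^{m+b})$ and independent of the cascades. For $u=\delta2^a$ with an integer $a\le m+b$, define
$$V_u(t)=\Big\lfloor\frac{V(t)+\zeta}u\Big\rfloor\ \text{ coordinatewise},\qquad\mathcal H(u)=\frac1{dn}\sum_{t=0}^nH(V_u(t)\mid\zeta).$$
Since $V_{2u}$ is a function of $V_u$, the function $\mathcal H$ is nonincreasing, with values in $[0,\bar H]$.

Fix a good scale $s$, and put $u=\delta s2^{-b}$ and $U=\delta s2^b$. For $0\le\theta<s$, let
$$\Gamma_\theta=\{0\le t\le n:t\equiv\theta \bmod s\},\qquad Y_\theta=(V_u(t))_{t\in\Gamma_\theta},\qquad Z_\theta=(V_U(t))_{t\in\Gamma_\theta}.$$
Subadditivity of conditional entropy gives
$$\sum_\theta\big[H(Y_\theta\mid\zeta)-H(Z_\theta\mid\zeta)\big]\le\sum_tH(V_u(t)\mid V_U(t),\zeta)=dn\,[\mathcal H(u)-\mathcal H(U)].\tag7$$

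**Step 4: The fine quantization has large entropy.** Choose $k\ge1$ with $C_2\epsilon_k\le c_2/4$, and $b_0\ge0$ with $C_12^{-b_0}\le c_2/4$. Assume $b\ge b_0$ and $m\ge k$.

Call $t\in\{0,\dots,n-1\}$ *regular* if $\nu_s(t)\le k$. For regular $t$, the positions $t+1,\dots,t+2s$ lie in one dyadic block $B(t)\subseteq\{1,\dots,n\}$ of length $2^ks$. So $g_s(t)$ is computed from $V(t)$, $V(t+s)$ and $V(t+2s)$. Let $\hat g(t)$ be the same expression computed from $uV_u$. It is a function of $Y_\theta$ for $\theta=t\bmod s$, and $|\hat g(t)-g_s(t)|\le\delta2^{-b}$. Set $\hat g=0$ at the other $t$. By (4) and (6),
$$\langle\hat gy_s\rangle\ge c_2\delta^2/2,\qquad\|\hat g\|\le(C_2+1)\delta.\tag8$$

Let $\mathcal F$ be generated by $\zeta$ and the signs of all blocks longer than $2^ks$. For a dyadic block $B$ of length $2^ks$, let $\xi^i_B$ collect the signs of cascade $i$ on blocks contained in $B$. These collections are independent given $\mathcal F$.

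For regular $t$, the variable $y^i_s(t)$ is a function of $\xi^i_{B(t)}$ and $\mathcal F$, bounded by $(k+2)\delta$. Its mean given $\mathcal F$ is zero, because all positions of $B(t)$ have the same conditional mean.

Put $\hat y(t)=\mathbb E[y_s(t)\mid Y_\theta,\mathcal F]$ for regular $t\in\Gamma_\theta$, and $\hat y=0$ elsewhere. Each block equals $B(t)$ for at most $2^k$ points of $\Gamma_\theta$. Lemma 5(c,d) therefore gives
$$dn\|\hat y\|^2\le2^{k+1}(k+2)^2\delta^2\sum_\theta H(Y_\theta\mid\zeta).$$
Since $\langle\hat gy_s\rangle=\langle\hat g\hat y\rangle$, (8) gives $\|\hat y\|\ge c_2\delta/(2C_2+2)$. Hence
$$\sum_\theta H(Y_\theta\mid\zeta)\ge c_3\,dn,\tag9$$
where $c_3$ does not depend on $b\ge b_0$.

**Step 5: The coarse quantization has small entropy.** We give a short description of $Z_\theta$.

The set $\Gamma_\theta$ contains at least $2^m$ disjoint pairs of consecutive points. Reveal $V_U$ on the pair for which $H(V(t))+H(V(t+s))$ is least. Summed over $\theta$, this costs at most $2^{-m}dn\bar H\le m2^{-m}dn$.

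Let $J\ge2$ be a power of two. In each coordinate, reveal the remaining points outward from that pair in runs of $J$ points. The last run in each direction may be shorter. Over all $\theta$ and coordinates there are at most $d(n/J+2s)\le dn(J^{-1}+2^{-m})$ runs.

Consider one run. Let $a_0,a_1$ be the values of $(V^i+\zeta)/U$ at the two preceding points, whose integer parts are known. Let $a_2,a_3,\dots$ be the values in the run. Reveal $2\log J$ further binary digits of each of $a_0$ and $a_1$, and extrapolate linearly to obtain predictions $\hat a_l$.

Each second difference of $(a_l)$ has absolute value $2^{1-b}|f_s(t)/\delta|$, where $t$ is the leftmost of its three points. Hence
$$|a_l-\hat a_l|\le\rho:=\frac2J+J2^{1-b}\sum_t|f_s(t)/\delta|.$$
The sum is over the second differences used in this run, and no pair $(i,t)$ is used by two runs.

The number $\rho$ does not depend on $\zeta$. Given the cascades, $a_l$ is uniform modulo one. The correction $\Xi=\lfloor a_l\rfloor-\lfloor\hat a_l\rfloor$ satisfies $|\Xi|\le\lfloor a_l+\rho\rfloor-\lfloor a_l-\rho\rfloor$, and the right side has conditional mean $2\rho$. So $\mathbb E\sqrt{|\Xi|}\le\mathbb E\sqrt{2\rho}$.

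There are at most $dn$ corrections. By subadditivity of the square root and (6),
$$\sum\mathbb E\sqrt{|\Xi|}\le2dn\big(J^{-1/2}+C_2J^{3/2}2^{-b/2}\big).$$
The initial pairs, the extra digits and the corrections determine every $Z_\theta$. By Lemma 5(f),
$$\frac1{dn}\sum_\theta H(Z_\theta\mid\zeta)\le m2^{-m}+4(J^{-1}+2^{-m})\log J+\kappa(\lambda)+2\lambda\big(J^{-1/2}+C_2J^{3/2}2^{-b/2}\big).$$
Choose $\lambda$, then $J$, then $b\ge b_0$, then $m_\beta$, so that the right side is at most $c_3/2$.

**Step 6: Sum over scales.** By (7), (9) and Step 5, every good scale satisfies
$$\mathcal H(\delta s2^{-b})-\mathcal H(\delta s2^b)\ge c_3/2 .$$
Add these inequalities. Each nonnegative difference $\mathcal H(u)-\mathcal H(2u)$ occurs at most $2b$ times. So $2b\bar H\ge c_1c_3m/2$. ∎

### C.2 Proof of Theorems 1 and 2

**Bound the sample counts.** Draw all exploration samples in advance. Completing epoch $r$ requires $4^r\le NT$, so at most $1+\log_4(NT)\le NT$ epochs begin.

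Apply Lemma 5(a) once to the choice of reporters and once to their $|\mathcal P_r|\tau_r\ge4^rL$ samples. Outside an event of probability $4KNTe^{-2L}=1/(KNT)$, the reporters' average empirical mean is within $2\cdot2^{-r}$ of $\mu_i$, for all arms and epochs. The root's estimates are then accurate to $3\cdot2^{-r}$.

On this good event no optimal arm is eliminated, and a suboptimal arm $i$ is eliminated by epoch $t_i=\lfloor\log(24/\Delta_i)\rfloor$.

**Bound the regrets.** Each agent explores arm $i$ at most $\tau_{t_i}\le576L/(N\Delta_i^2)+1$ times. Arms active in epoch $r$ have gap at most $24\cdot2^{-r}$, so all communication slots together add at most $96D_{\mathcal T}$. The bad event adds at most $1$. This gives the gap-dependent bound. Bounding the contribution of gaps below $\sqrt{KL/(NT)}$ by $T$ times that threshold gives the other.

**Bound the communication.** Each active arm costs at most $3N$ bits per epoch in Steps 2 and 4. A refresh costs at most $N(b_r+\phi_r)\le2Nb_r$. By Lemma 2,
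$$\phi_r\le\min\{2\Phi/N,\ 2r+2+\log L\}.$$
Sum over $r\le t_i$, charging the optimal arm to the last suboptimal one. This gives (ii) on the good event. Every run costs $O(KN\log^2(2NT))$, so the bad event contributes $O(\log^2(2NT)/T)$. This is $O(N)$, and it tends to $0$ as $T\to\infty$.

For (i), take $T$ so large that all agents report in every epoch. Then $\phi_r$ depends on neither $r$ nor $T$. Put $r^*=\max_it_i$. Since $\tau_1\ge4L/N$, all local empirical means up to epoch $r^*$ are within $2^{-b_{r^*}-1}$ of their means, except with probability $O(T^{-c})$ for some instance-dependent $c>0$. This exception contributes $o(1)$ bits.

Otherwise, a value stored in epoch $r$ stays within $2^{1-b_r}$ of all later empirical means. The next refresh therefore occurs at an epoch $r'\ge b_r$, where $b_{r'}\ge2b_r$. All refreshes of arm $i$ cost at most $4Nb_{t_i}=O(N\lambda_i+\Phi)$. ∎

### C.3 From regret to entropy

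**Problem setting.** Fix $\beta\ge\Delta$, with $p=(1-\beta)/2$ as before. Put
$$d=K-1,\qquad\eta=\Delta(1-\Delta),\qquad\Delta'=\Delta+\eta<\min\{1,2\Delta\}.$$
Choose disjoint *groups* of agents and a finite set $\Sigma\subset[0,1]$. Let $\mathcal X$ be the family of all Bernoulli instances of the following form:

- Arm $K$ has mean $p+\Delta$ at every agent.
- Each arm $i\le d$ has, on each group, a common mean chosen from $\Sigma$. It has mean $p$ at agents in no group.

An instance is *balanced* if $\mu_i=p$ for all $i\le d$. All these arms then have gap $\Delta$. It is *excessive* if $\mu_i\ge p+\Delta'$ for some $i$.

Agent 1 *accepts* if it pulls arm $K$ more than $T/2$ times. Let $R$ be its largest expected regret on $\mathcal X$. By Markov's inequality, it rejects a given balanced instance, or accepts a given excessive one, with probability at most $2R/(\eta T)$. Assume
$$4|\mathcal X|R\le\eta T.\tag{10}$$
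For fixed $\mathcal X$ and sublinear regret, this holds for all large $T$.

Let $\omega$ contain all the algorithm's randomness, together with independent uniform variables that generate the rewards by thresholding. By (10), with probability at least $1/2$ the value of $\omega$ is *correct*: every balanced instance is accepted and every excessive one is rejected.

Draw a balanced instance from a prior, independently of $\omega$. If $\sum_eH(\Pi_e)\ge F$ for every fixed correct $\omega$, then the prior expected cost is at least $F/2$, by Lemma 5(b). Some instance therefore costs at least $F/2$. If this holds for all large $T$, then $\mathsf B\ge F/2$, since $\mathcal X$ is finite. From now on, fix a correct $\omega$.

**Undetected increases.** Consider a balanced instance and a set $S$ that splits no group. Write $\mu_i(S)=\sum_{j\in S}\mu_{i,j}$. An *$S$-variant* is an accepted instance of $\mathcal X$ that agrees with the given one outside $S$ and produces the same record $\Pi_{\partial S}$. Let $\sigma_i(S)\ge0$ be the largest increase of $\mu_i(S)$ over all $S$-variants.

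**Lemma 6.** *For each $i\le d$:*

*(a) $\mu_i(S)+\sigma_i(S)$ is a function of $\Pi_{\partial S}$;*

*(b) if $S$ and $S'$ are disjoint subsets of $S''$, then $\sigma_i(S)+\sigma_i(S')\le\sigma_i(S'')$;*

*(c) $\sigma_i(\mathcal N)\le\Delta'N$.*

*Proof.* With $\omega$ fixed, the behaviour of $S$ is determined by its local means and its incoming messages. Feed $S$ the incoming messages of $\Pi_{\partial S}$. By induction on slots, a choice of local means on $S$ gives an $S$-variant exactly when $S$ emits the outgoing messages of $\Pi_{\partial S}$ and, if it contains agent 1, accepts. This condition involves the original instance only through $\Pi_{\partial S}$, which proves (a).

An $S$-variant changes no link record outside $S$. Apply an $S$-variant and an $S'$-variant together. By induction on slots, $S$ and $S'$ each behave as in their own variant, and all other agents behave as before. The result is an $S''$-variant, which proves (b).

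No excessive instance is accepted, which proves (c). ∎

Call a chain $S_0\subset\dots\subset S_n$, with $n=4^m$ and $m\ge m_\beta$, *loaded with weight $w$* if the following hold under the prior:

- Each $S_t\setminus S_{t-1}$ contains a group $G_t$ of $w$ agents.
- The means of arms $1,\dots,d$ on $G_1,\dots,G_n$ are independent cascades $x^1,\dots,x^d$.
- For each $t$ and $i\le d$, the sum of $\mu_{i,j}-p$ over $j\in S_t\setminus(G_1\cup\dots\cup G_t)$ is always zero.

In this situation $\Sigma$ is the set of cascade values.

**Lemma 7.** *If a loaded chain satisfies*
$$\sum_{i\le d}\mathbb E[\sigma_i(S_n)-\sigma_i(S_0)]\le\beta dnw,\tag{11}$$
*then $\sum_{t=0}^nH(\Pi_{\partial S_t})\ge c_\beta dn\log n$.*

*Proof.* Define
$$V^i(t)=\sum_{u\le t}x^i_u+\frac{\sigma_i(S_t)}w=pt+\frac{\mu_i(S_t)+\sigma_i(S_t)-p|S_t|}w .$$
By Lemma 6(a), $V(t)$ is a function of $\Pi_{\partial S_t}$. By Lemma 6(b), its increments dominate the cascades. Inequality (11) is the remaining hypothesis of Lemma 1. ∎

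### C.4 Proof of Theorem 3

For (i), put $M=N$. In both parts, take $\beta=\sqrt{\Delta'}$, and let $n=4^m$ be the largest power of four with $n^2\le M/8$. For large $M_0$ we have $m\ge m_\beta$ and $\log n=\Omega(\log M)$.

For $1\le t\le\ell=\lfloor(N-1)/2\rfloor$, let layer $t$ consist of the two agents at distance $t$ from agent 1. Moving away from agent 1, lay out $n+1$ buffers and $n$ groups alternately, starting with buffer $0$. Each buffer has $g=\lfloor p\ell/(n+1)\rfloor$ layers. Each group has $\lfloor(1-p)\ell/n\rfloor$ layers; let $w$ be its number of agents.

Since $1-p>\beta$ and $n\le\sqrt N$, a large $M_0$ ensures
$$nw\ge\beta N,\qquad(g-1)n\ge pN/4 .$$
Place independent cascades on the groups. Every resulting instance is balanced.

In (i), condition (10) holds for large $T$. In (ii), $|\mathcal X|\le2^{mdn}\le2^{Kn^2}\le T^{1/8}$ and $R\le T^{3/4}$, so (10) holds for large $M_0$.

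For $1\le\theta<g$, let $S^\theta_t$ be the ball around agent 1 that ends with the $\theta$-th layer of buffer $t$. For each $\theta$, these sets form a loaded chain. It satisfies (11), because
$$\sigma_i(S^\theta_n)\le\Delta'N=\beta^2N\le\beta nw .$$
All the cuts $\partial S^\theta_t$ are disjoint. Lemma 7 gives
$$\sum_eH(\Pi_e)\ge(g-1)c_\beta dn\log n=\Omega_\Delta(KN\log M).\qquad∎$$

### C.5 Proof of Theorem 4

**Upper bounds.** These follow from Theorems 1 and 2(i), once we bound $\Phi$ for the grid. View the grid as $\ell$ columns of $w$ agents, and let $o$ be a corner in the first row. Let $k^*$ be the least $k\ge2$ with $r_k\ge\ell$.

For $2\le k<k^*$, let $U_k$ be the first row, together with every $r_k$-th column if $r_k<w$. Then $|U_k|\le\ell+N/r_k$, and Lemma 3 gives $\Phi=O(N+\ell\log\ell)$.

For the lower bounds take $\beta=1/2$, so $p=1/4$, and put $n_0=4^{m_\beta}$.

**The precision term.** Let $Q=\lfloor1/(32\Delta)\rfloor\ge4$. Let $\Sigma$ consist of $Q$ equally spaced points from $0$ to $1/2$. Pair up at least $2N/3$ agents, each forming its own group. Independently for each pair and each arm $i\le d$, assign the means $z$ and $1/2-z$, with $z$ uniform on $\Sigma$.

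By Lemma 6(a), $\Pi_{\partial\{j\}}$ yields a guess of $\mu_{i,j}$ that is right unless $\sigma_i(\{j\})\ge1/(2Q)$. By Lemma 6(b,c), the guess is wrong for at most $4Q\Delta N\le N/8$ agents per arm. Lemma 5(c,e) gives
$$2\sum_eH(\Pi_e)\ge\sum_jH(\Pi_{\partial\{j\}})\ge d\Big[\frac{2N}3(\log Q-1)-\frac N8\log Q\Big].$$
So on every graph,
$$\mathsf B=\Omega(KN\log(1/\Delta)).\tag{12}$$
In particular, we may lose an additive $O(KN)$ in each bound below.

**Grids.** Let $n$ be the largest power of four not exceeding $\ell$. If $n<n_0$, then (12) suffices. Otherwise let $G_t$ be column $t$, let $S_t$ be the first $t$ columns, and load this chain. Inequality (11) holds because $2\Delta N\le nw/2$. The cuts are disjoint, so Lemma 7 gives $\mathsf B=\Omega(K\ell\log\ell)$.

**Trees.** Root the tree and join each non-leaf to one child of greatest height. This partitions the tree into paths. A path with $\ell$ vertices has heights $1,\dots,\ell$, so $\Phi\le\sum_{\text{paths}}\ell\log(2\ell)$.

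For each path, let $n$ be the largest power of four not exceeding $\ell$. Discard the path if $n<n_0$. The discarded paths contribute $O(N)$ to this sum.

On each remaining path, let $G_t$ be the vertex of height $t$, let $S_t$ be its subtree, and put $S_0=\emptyset$. Use independent cascades on different paths. Each $S_t$ contains all or none of every other path, and every cascade averages exactly $p$. So all these chains are loaded with weight one. Their cuts are disjoint.

Chains with the same $n$ have disjoint largest sets. By Lemma 6(b,c), their left sides in (11) total at most $2d\Delta N$. So at most $4\Delta N/n$ of them violate (11). There are at most $\log(2D)$ values of $n$, each at most $2D$. Lemma 7 gives
$$\sum_eH(\Pi_e)\ge c_\beta d\Big[\sum_{\text{chains}}n\log n-4\Delta N\log^2(2D)\Big]=\Omega(K\Phi)-O(KN).$$

**General graphs.** Fix a vertex $o$. For $k\ge2$, let $P_k\ni o$ be a maximal set with pairwise distances greater than $2r_k$. Let $k^*$ be the least $k\ge2$ with $P_k=\{o\}$. Then $k^*=O(\log\log(4D))$.

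Take $U_1=\mathcal N$ and $U_{k^*}=\{o\}$, and take the other sets $U_k$ from Lemma 4. By Lemma 3, some $k<k^*$ satisfies
$$2^k|U_k|=\Omega\big(\Phi/\log\log(4D)\big).$$
Put $n=r_k/16$. If $n<n_0$, the left side is $O(N)$ and (12) suffices.

Otherwise take the $J$ chains of Lemma 4. Choose one agent of each $S_t\setminus S_{t-1}$ as a group, and use independent cascades on different chains. By Lemma 4(b), each set of a chain contains all or none of the groups of any other chain. So every chain is loaded with weight one.

Induction over the nesting in Lemma 4(b), using Lemma 6(b), gives
$$\sum_{\text{chains}}[\sigma_i(S_n)-\sigma_i(S_0)]\le\sigma_i(\mathcal N)\le2\Delta N .$$
Hence at most $4\Delta N/n$ chains violate (11). We have $Jn\ge|U_k|/9$ and $\log n=2^k-4$. Also $n<D$, so $\Delta\log n\le1$. By Lemmas 4(a) and 7,
$$\sum_eH(\Pi_e)\ge c_\beta d\,(Jn-4\Delta N)\log n=\Omega(K2^k|U_k|)-O(KN).$$
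Together with (12), this proves (iii). ∎

## D Appendix / Limitations

- The lower bounds charge for information carried by timing. They do not apply when time stamps are free.
- Bits are counted per link. Counting a broadcast once changes the cost by at most the maximum degree, which is constant on rings and grids.
- The constants in Lemma 1 are very small, so the bounds describe orders of growth and say little about small networks.
- The finite-horizon bounds need not match when $K$ is comparable to $\log T$ or larger.
- Theorem 4(ii) and (iii) require polylogarithmically small gaps, and (iii) leaves a factor $\log\log D$.
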